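\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{\bf One short proof for the Poisson, geometric and Pascal
analogues of Chv\'{a}tal's problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chv\'{a}tal asked when a binomial random variable with integer mean is least
likely to be at most that mean. For the Poisson distribution, the geometric
distribution and the Pascal distribution of fixed order $r$, the infimum of
$P(X\le E[X])$ is known to be $1/e$, $1/2$ and $(r/(r+1))^r$, respectively, and
it is never attained. We give one short, self-contained proof of all three
results. After linear interpolation of the distribution function, its value at
the mean becomes an increasing function of the mean, and a single
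differentiation shows this.
\end{abstract}

\section{Introduction}

Write $B(n,p)$ for the number of successes in $n$ independent trials with
success probability $p$. Chv\'{a}tal conjectured that, given $n\ge2$, the integer
$m\in\{0,\ldots,n\}$ nearest to $2n/3$ minimizes $P(B(n,m/n)\le m)$. This was
confirmed by Janson (2021) for large $n$, and by Sun (2021) and Barabesi et al.\
(2023) for every $n\ge2$.

Li, Xu and Hu (2023) took up the same question for three other families. They
showed that the infimum of $P(X\le E[X])$ is $1/e$ for the Poisson distribution,
$1/2$ for the geometric distribution, and $(r/(r+1))^r$ for the Pascal
distribution of order $r=2,3$. The formula for general $r$, conjectured by their
referee, was proved by Guo, Tao and Hu (2023), in fact for the negative binomial
distribution of any real order $r>0$. The Poisson bound goes back to Teicher
(1955).

The probability $P(X\le E[X])$ is a sawtooth function of the mean. The proofs of
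Li et al.\ and Guo et al.\ first show that it decreases along each tooth, and
then compare the low points of the teeth. The work lies in the second step. In
the Poisson case, Li et al.\ use the central limit theorem, the Poisson limit of
the binomial distribution and a theorem of Barabesi et al. For $r=2$ and $r=3$
they make separate computations. Guo et al.\ write the low points as incomplete
beta integrals, change variables, evaluate one auxiliary integral and estimate
another. For $r\ge1$ the required inequality for the beta distribution is also in
Arab et al.\ (2021, Corollary 8), where it is derived from the convex transform
order and an argument of van Zwet (1964).

We replace both steps by drawing an increasing curve that lies under the
sawtooth and passes through its low points. The curve is
$\mu\mapsto P(X_\mu+U\le\mu)$, where $X_\mu$ has mean $\mu$ and $U$ is an
independent uniform variable on $(0,1)$. Its derivative is a positive multiple of
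the difference of two adjacent point probabilities. No integral representation,
limit theorem or stochastic order is needed. Taken separately, the geometric case
already has a very short proof, and so does the Poisson case, through the gamma
integral. The gain is that the whole result, including every Pascal order, now
takes one computation of the same size.

Adding a uniform variable is a familiar device, called jittering. Coeurjolly and
Rousseau-Tr\'{e}panier (2019) and Ouimet (2021) use it to study asymptotics of
Poisson and negative binomial medians. Counting only a fraction of the central
term goes back to Ramanujan; see Jogdeo and Samuels (1968). Formulas
(\ref{ratio}) and (\ref{deriv}) below are standard. Our contribution is the
identity (\ref{key}) and its use for this problem.

Section 2 contains the proof. Sections 3, 4 and 5 read off the results for the
three distributions.

\section{The common argument}

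Fix $a\ge0$. For $\mu>0$, let $X_\mu$ take the value $k=0,1,2,\ldots$ with
probability
\[
w_k(\mu):=\frac{w_0(\mu)}{k!}\left(\frac{\mu}{1+a\mu}\right)^k
\prod_{j=0}^{k-1}(1+aj),\qquad w_0(\mu):=(1+a\mu)^{-1/a},
\]
where $w_0(\mu)$ means $e^{-\mu}$ if $a=0$. For $a=0$ this is the Poisson
distribution with mean $\mu$. For $a>0$ it is the negative binomial distribution
with mean $\mu$ and order $1/a$.

The ratio of consecutive terms is
\begin{equation}\label{ratio}
\frac{w_{k+1}}{w_k}=\frac{\mu}{k+1}\cdot\frac{1+ak}{1+a\mu}.
\end{equation}
The logarithmic derivative of $w_k$ with respect to $\mu$ is
$k/\mu-(1+ak)/(1+a\mu)$, so by (\ref{ratio}),
\begin{equation}\label{deriv}
\mu w_k'=kw_k-(k+1)w_{k+1}.
\end{equation}

\begin{thm}\label{main}
For every $a\ge0$ and $\mu>0$,
\[
P(X_\mu\le\mu)>w_0(1)=\lim_{\nu\uparrow1}P(X_\nu\le\nu).
\]
\end{thm}

\begin{proof}
For $\mu<1$ the probability is $w_0(\mu)$, which decreases strictly to $w_0(1)$
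as $\mu\uparrow1$. For $\mu\ge1$, let $m$ be the integer part of $\mu$ and put
\[
H(\mu):=\sum_{k=0}^{m-1}w_k(\mu)+(\mu-m)\,w_m(\mu).
\]
As $\mu\uparrow m+1$ this tends to $\sum_{k=0}^m w_k(m+1)=H(m+1)$, so $H$ is
continuous on $[1,\infty)$. For $m<\mu<m+1$, the derivative of the sum telescopes
by (\ref{deriv}), and
\begin{align}
\mu H'(\mu)&=-mw_m+\mu w_m+(\mu-m)\bigl(mw_m-(m+1)w_{m+1}\bigr)\notag\\
&=(\mu-m)(m+1)(w_m-w_{m+1}).\label{key}
\end{align}
This is positive, because for $k=m$ the first factor in (\ref{ratio}) is less
than $1$ and the second is at most $1$. Thus $H$ is strictly increasing, and since
$\mu-m<1$,
\[
P(X_\mu\le\mu)=\sum_{k=0}^{m}w_k(\mu)>H(\mu)\ge H(1)=w_0(1).\qedhere
\]
\end{proof}

\begin{rem}
The function $H$ is the curve $P(X_\mu+U\le\mu)$ of the introduction. Its values
at the positive integers,
\begin{equation}\label{low}
H(m)=P(X_m\le m-1),
\end{equation}
are the low points of the sawtooth. The proof therefore also shows that these
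increase strictly with $m$.
\end{rem}

\section{The Poisson distribution}

Suppose that $X_\lambda$ has the Poisson distribution with mean $\lambda>0$. The
following is Proposition 2.1 of Li et al.\ (2023).

\begin{pro}
The infimum of $P(X_\lambda\le\lambda)$ over $\lambda>0$ is not attained, and
\[
\inf_{\lambda>0}P(X_\lambda\le\lambda)
=\lim_{\lambda\uparrow1}P(X_\lambda\le\lambda)=\frac1e.
\]
\end{pro}

\begin{proof}
Take $a=0$ in Theorem \ref{main}; then $w_0(1)=1/e$.
\end{proof}

\section{The geometric distribution}

For $0<p\le1$, suppose that $P(Y_p=j)=p(1-p)^{j-1}$ for $j\ge1$, so that
$E[Y_p]=1/p$. The following is Proposition 3.1 of Li et al.\ (2023).

\begin{pro}
The infimum of $P(Y_p\le1/p)$ over $0<p\le1$ is not attained, and
\[
\inf_{0<p\le1}P(Y_p\le1/p)=\lim_{p\downarrow1/2}P(Y_p\le1/p)=\frac12.
\]
\end{pro}

\begin{proof}
At $p=1$ the probability is $1$. For $p<1$, the variable $Y_p-1$ has the
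distribution of $X_\mu$ with $a=1$ and $\mu=1/p-1$. Here $w_0(1)=1/2$, and
$\mu\uparrow1$ corresponds to $p\downarrow1/2$. Now apply Theorem \ref{main}.
\end{proof}

\section{The Pascal distribution}

For a positive integer $r$ and $0<p\le1$, let $B^*(r,p)$ be the time of the
$r$th success in independent trials with success probability $p$. Its mean is
$r/p$. Li et al.\ (2023) express the problem through the sequence
\[
a_r(n):=P\left(B^*\Bigl(r,\frac{r}{n+1}\Bigr)\le n\right)
=P\left(B\Bigl(n,\frac{r}{n+1}\Bigr)\ge r\right),\qquad n\ge r.
\]
Their Propositions 4.1 and 4.2 say that it is smallest at $n=r$ when $r=2,3$. We
obtain the statement for all $r$, in the form proved by Guo et al.\ (2023).

\begin{pro}\label{pascal}
Let $r$ be a positive integer. The infimum of $P(B^*(r,p)\le r/p)$ over
$0<p\le1$ is not attained, the sequence $(a_r(n))_{n\ge r}$ is strictly
increasing, and
\[
\inf_{0<p\le1}P\bigl(B^*(r,p)\le r/p\bigr)=\min_{n\ge r}a_r(n)=a_r(r)
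=\left(\frac{r}{r+1}\right)^r.
\]
\end{pro}

\begin{proof}
At $p=1$ the probability is $1$. For $p<1$, take $a=1/r$ and $\mu=r/p-r$, which
runs over $(0,\infty)$. Then $1+a\mu=1/p$, and so
\[
w_k(\mu)=\binom{r+k-1}{k}p^r(1-p)^k=P\bigl(B^*(r,p)=r+k\bigr).
\]
Hence $P(B^*(r,p)\le r/p)=P(X_\mu\le\mu)$. By Theorem \ref{main}, the infimum
equals $w_0(1)=(r/(r+1))^r$ and is not attained. Finally, $p=r/(n+1)$ gives
$\mu=n+1-r$, so $a_r(n)=H(n+1-r)$ by (\ref{low}). This is strictly increasing in
$n$ and starts at $H(1)=w_0(1)$.
\end{proof}

\begin{rem}
Theorem \ref{main} does not require $1/a$ to be an integer. It therefore also
gives the infimum $(r/(r+1))^r$ for the negative binomial distribution of any
real order $r>0$, which is Theorem 1.1 of Guo et al.\ (2023).
\end{rem}

\end{document}
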